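# Theoretical Limits of Overfitted Meta-Learning: Linear Inner Loops versus One Step of Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learner that fits its validation data exactly pays for the noise and the task diversity in those data. For one-step MAML with $p$ Gaussian features and $N$ validation samples, Ju, Liang and Shroff (2023) bounded this price, the model error of the ideal interpolator, by a quantity of order about $N/p$. We study how far a different inner loop can lower it. We first prove a non-asymptotic lower bound: no inner loop that is linear in the residual improves on the order $N/p$ or removes the peak caused by task diversity. We then show that one step of Adam breaks this bound by a polynomial factor, on the same linear model and the same data. Consider $m$ tasks, each with $n$ training samples and a fixed number of validation samples, and $p\gg mn$. The error has order $m/(np)$ when $n$ is polynomially smaller than $\sqrt p$, and order $m/p^{3/2}$ when $n$ is polynomially larger. We find the exact constants. The first is $\pi^2/216$ and comes from the ground state of a spherical spin glass. A matching lower bound covers every tuning of Adam.

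## 1 Introduction

Meta-learning uses data from many related tasks to prepare a model for a new one. In model-agnostic meta-learning (MAML) (Finn et al., 2017), an inner loop adapts a shared initialization to each task, and an outer loop fits the initialization to validation data. With enough parameters, the outer loop fits these data exactly, noise included. One would like to know what this costs.

For single-task linear regression the answer is known. Fitting $N$ labels of noise variance $\sigma^2$ with $p$ features costs at least about $\sigma^2N/p$ (Muthukumar et al., 2020; Holzmüller, 2021). The decay of this term in $p$ produces the second descent of the double descent curve.

Meta-learning has a second source of error, the task diversity $\nu^2$, and an additional design choice, the inner loop. For one gradient step, Bernacchia (2021) found noise and diversity terms of order $N/p$ in an asymptotic expansion. Ju et al. (2023) studied the *ideal interpolator*, the best of all solutions with zero meta loss. They bounded its model error by about $(\sigma^2+\nu^2)N/p$ and observed that diversity alone causes double descent. These results concern inner loops that are linear in the residual, as do those of Chen et al. (2022) and Huang et al. (2022). They leave open whether $N/p$ is a law of overfitted meta-learning or a property of the inner optimizer. Appendix A discusses related work further.

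We show that it is a property of the optimizer. Theorem 1 extends the $N/p$ barrier, with its peak, to every linear inner loop. Theorem 2 shows that one step of Adam (Kingma and Ba, 2015) lowers the error by a factor of order $\min\{n,\sqrt p\}$, and gives the exact leading term. Theorem 3 shows that this term is the best that tuning can achieve. The gain arises because Adam's first step is close to the sign of the gradient. A tiny change of the initialization can flip selected signs and thereby move the validation predictions a long way.

## 2 System Model

### 2.1 Data generation model

We use the model of Ju et al. (2023), writing $n$ and $k$ for their $n_t$ and $n_v$, and $N=mk$. Task $i\le m$ has ground truth $w_i\in\mathbb R^p$ and data
$$y_i=X_i^Tw_i+e_i^t,\qquad y_i^v=V_i^Tw_i+e_i^v,$$
with training inputs $X_i\in\mathbb R^{p\times n}$ and validation inputs $V_i\in\mathbb R^{p\times k}$. The $w_i$ and their common mean $w_0$ vanish outside a set $S$ of $s$ true features, which the learner does not know. The task diversity is $\nu^2=\mathbb E|w_i-w_0|^2$, where $|\cdot|$ is the Euclidean norm.

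**Assumption 1.** The inputs have $\mathcal N(0,1)$ entries and the noise vectors have $\mathcal N(0,\sigma^2)$ entries. All entries are independent of each other and of the $w_i$.

Our running example is the *sign instance on $S$*, in which the entries of the $w_i-w_0$ on $S$ are independent and uniform on $\{\pm\nu/\sqrt s\}$.

### 2.2 Inner loops

An inner loop maps an initialization $w$ to an adapted parameter $\mathcal A_i(w)$. It is *linear* if
$$\mathcal A_i(w)=w+K(X_i)(y_i-X_i^Tw)$$
for some measurable $K:\mathbb R^{p\times n}\to\mathbb R^{p\times n}$. This covers any number of gradient steps with arbitrary step sizes, momentum, feature-dependent preconditioners, and the ridge step of Rajeswaran et al. (2019).

One step of *Adam*, with step size $\alpha$ and stability constant $\epsilon>0$, is
$$\mathcal A_i(w)_j=w_j-\alpha\frac{\nabla_j}{|\nabla_j|+\epsilon},\qquad \nabla=\frac1nX_i(X_i^Tw-y_i),$$
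where $j$ indexes coordinates. We put $a=\alpha\sqrt p$. For small $\epsilon$, this is approximately the length of the step.

### 2.3 Overfitted solutions

The interpolators are the solutions with zero meta loss:
$$\mathcal I=\{w:\ V_i^T\mathcal A_i(w)=y_i^v\text{ for all }i\}.$$
The ideal interpolator $\hat w_{\rm ideal}$ is a point of $\mathcal I$ nearest to $w_0$. The min $\ell_2$-norm solution $\hat w_{\ell_2}$ is a point of $\mathcal I$ nearest to $0$.

We keep the test stage of Ju et al. (2023). By their Lemma 1, the test error of any $\hat w$, however it was trained, is an increasing affine function of the *model error* $|\hat w-w_0|^2$. We therefore study the model error.

## 3 Main Results

### 3.1 A barrier for linear inner loops

For a linear inner loop, $\mathcal I$ is the solution set of a linear system. Its matrix $B\in\mathbb R^{N\times p}$ stacks the blocks $B_i=V_i^T(I-K(X_i)X_i^T)$.

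**Theorem 1.** *Under Assumption 1, let $p\ge N$ and take any linear inner loop for which $B$ has full row rank almost surely. For every $1\le s\le p$, there is a set $S$ of size $s$ whose sign instance satisfies*
$$\mathbb E|\hat w_{\rm ideal}-w_0|^2\ \ge\ \frac Np\left(\frac1m+\frac{m-1}m\sqrt{\frac p{p-N+k}}\right)^2\left(\nu^2+\frac{p\,\sigma^2}{(\sqrt p+\sqrt{n+k})^2+1}\right).$$
*If the inner loop commutes with permutations of the features, this holds for every $S$.*

The proof is in Appendix C. The theorem has two consequences.

**1) The order $N/p$ is optimal among linear inner loops.** The middle factor is at least one. When $n+k=o(p)$, every interpolator therefore has expected model error at least $(1-o(1))(\sigma^2+\nu^2)N/p$.

**2) Task diversity forces a peak for all of them.** At $p=N$ the bound is at least $\nu^2(m-1)^2/m$, even with zero noise and arbitrarily many training samples.

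### 3.2 Characterization of the error under Adam

We compute the distance to $\mathcal I$ from a reference point $\bar w$. The choice $\bar w=w_0$ gives the ideal interpolator, and $\bar w=0$ gives the min $\ell_2$-norm solution. Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^k$, and let $\kappa=2^{1/4}\Gamma(5/4)/\pi$.

**Assumption 2.** We have $p,n\to\infty$ and $mn/p\to0$, with $k$ and $s$ fixed. The number of tasks may be bounded or growing. The vectors $\bar w$ and $w_i$ are deterministic (we condition on them otherwise), and each $w_i-\bar w$ has at most $s$ nonzero entries. The numbers $\tau_i^2=\sigma^2+|w_i-\bar w|^2$ lie in a fixed compact subset of $(0,\infty)$. For some fixed $\gamma>0$, one of the following regimes holds, which also defines $\Lambda$, $d$ and $c_*$.

| Regime | Condition | $\Lambda$ | $d$ | $c_*$ |
|---|---|---|---|---|
| A | $n\le p^{1/2-\gamma}$ | $1/n$ | $4$ | $\pi^2/216$ |
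| B | $n\ge p^{1/2+\gamma}$ | $p^{-1/2}$ | $3$ | $1/(24\kappa^2)$ |

**Theorem 2.** *Under Assumptions 1 and 2, use one step of Adam with fixed $a>0$ and $0<\epsilon\le1/(p\sqrt n)$. Then*
$$\mathbb E\operatorname{dist}(\bar w,\mathcal I)^2=(1+o(1))\,c_*\,\mathbb E\chi^d\ \frac\Lambda p\sum_{i=1}^m\tau_i^2\Big(1+\frac{\tau_i^2}{a^2}\Big)^{d/2}.$$

**Theorem 3.** *Under Assumptions 1 and 2, use one step of Adam with arbitrary deterministic sequences $\alpha\in\mathbb R$ and $\epsilon>0$. Then*
$$\mathbb E\operatorname{dist}(\bar w,\mathcal I)^2\ge(1-o(1))\,c_*\,\mathbb E\chi^d\ \frac\Lambda p\sum_{i=1}^m\tau_i^2.$$

Taking $a$ large in Theorem 2 shows that Theorem 3 is sharp, including its constant. We draw three further conclusions.

**3) Adam breaks the barrier on the instance that proves it.** For the sign instance, with $\tau^2=\sigma^2+\nu^2$, Theorem 2 reads
$$\mathbb E|\hat w_{\rm ideal}-w_0|^2\sim\frac{N\tau^2}p\times\begin{cases}\dfrac{\pi^2(k+2)}{216}\Big(1+\dfrac{\tau^2}{a^2}\Big)^2\dfrac1n&\text{in regime A},\\[3mm]\dfrac{\pi^2\,\Gamma(\frac{k+3}2)}{12k\,\Gamma(\frac54)^2\,\Gamma(\frac k2)}\Big(1+\dfrac{\tau^2}{a^2}\Big)^{3/2}\dfrac1{\sqrt p}&\text{in regime B}.\end{cases}$$
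The first factor is the barrier of Theorem 1. Under Adam, the error falls like $p^{-3/2}$ until $p$ is about $n^2$, and like $1/(np)$ afterwards.

**4) Far fewer features make overfitting harmless.** Take the sign instance with fixed $\sigma,\nu>0$, $p\approx m^{3/2}$ and $n\approx\sqrt m/\log m$. With Adam, the ideal error is $\Theta(\log m/m)$. Every linear inner loop has error $\Omega(m^{-1/2})$, and would need $p\gtrsim m^2/\log m$ to catch up.

This gain does not require knowing $w_0$. Reserve one extra sample $(x,y)$ per task and average the vectors $yx$. Keep the $s$ entries of largest magnitude, and project onto a fixed ball centered at $0$ that contains $w_0$. By Bernstein's inequality, the result $\bar w$ has $\mathbb E|\bar w-w_0|^2=O(\log p/m)$. Apply Theorem 2 conditionally, with sparsity $2s$. The interpolator nearest to $\bar w$ then also has expected model error $O(\log m/m)$.

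**5) The min $\ell_2$-norm solution loses its $1/p$ term.** For one gradient step and $n+k=o(p)$, Theorem 1 and Proposition 3 of Ju et al. (2023) give an expected model error of at least
$$|w_0|^2+\frac Np\big(\sigma^2+\nu^2-|w_0|^2-o(1)\big).$$

**Corollary 1.** *In regime A of Theorem 2, with $\bar w=0$ and $|w_0|$ bounded,*
$$|\hat w_{\ell_2}-w_0|^2=|w_0|^2+o_P(N/p).$$

At this order, the min $\ell_2$-norm solution under Adam neither pays for noise and diversity nor learns $w_0$. This helps when $\sigma^2+\nu^2>|w_0|^2$, but it does not reduce the bias. The proof is in Appendix H.

## 4 Tightness of the Results and Proof Sketch

We reduce the problem to one task, and then bound the single-task cost from both sides.

Fix a task and drop its index. Let $x_j\in\mathbb R^n$ be the rows of $X$. The training residual at $\bar w$ is $r=y-X^T\bar w\sim\mathcal N(0,\tau^2I_n)$. For $z\in\mathbb R^n$, define
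$$g_j=\frac{\langle x_j,r\rangle}{|r|},\qquad h_j(z)=\frac{\langle x_j,z\rangle}{|r|},\qquad \eta=\frac{n\epsilon}{|r|},\qquad\psi(x)=\frac x{|x|+\eta},$$
$$\phi(z)_j=\frac{\psi(g_j-h_j(z))-\psi(g_j)}{\sqrt p},\qquad b=y^v-V^T\mathcal A(\bar w).$$
The validation residual at $\bar w+u$ is
$$V^T\mathcal A(\bar w+u)-y^v=V^Tu+aV^T\phi(X^Tu)-b.\tag1$$
Define the single-task cost
$$D=\min_{z\in\mathbb R^n}\big\{|z|^2+|b-aV^T\phi(z)|^2\big\}\le|b|^2,$$
and let $Z=[X_1,V_1,\dots,X_m,V_m]$.

**Proposition 1.** *If $Z$ has full column rank, then*
$$\frac{\sum_iD_i}{\lambda_{\max}(Z^TZ)}\le\operatorname{dist}(\bar w,\mathcal I)^2\le\frac{\sum_iD_i}{\lambda_{\min}(Z^TZ)}.$$

*Proof.* By (1), $\bar w+u\in\mathcal I$ exactly when $Z^Tu$ has the form $\zeta=(z_i,\ b_i-aV_i^T\phi_i(z_i))_{i\le m}$. The shortest $u$ with $Z^Tu=\zeta$ has $|u|^2=\zeta^T(Z^TZ)^{-1}\zeta$. ∎

The next proposition limits how far a small $z$ can move the predictions.

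**Proposition 2.** *Under Assumptions 1 and 2, for every fixed $\rho>0$ and every sequence $\epsilon>0$,*
$$M_\rho:=\sup\big\{|V^T\phi(z)|:\ |z|^2\le\rho\tau^2\Lambda\big\}\le(\rho/c_*)^{1/d}+o_P(1).$$

To cancel $b$ we need roughly $aM_\rho\ge|b|$, that is, $\rho\ge c_*(|b|/a)^d$. This cost is also sufficient.

**Proposition 3.** *Under the hypotheses of Theorem 2,*
$$\mathbb ED\le(1+o(1))\,c_*\,\mathbb E\chi^d\,\Lambda\tau^2(1+\tau^2/a^2)^{d/2}.$$

The two regimes have different mechanisms.

- In regime A, about $p/n$ signs flip, too many to choose individually. The number of signs that differ between $z$ and $z'$ is essentially proportional to $|z-z'|$. The prediction therefore behaves like Lévy's Brownian motion indexed by $\mathbb R^n$, whose maximum over a ball is a spin glass ground state (Appendix F).
- In regime B, the roughly $\sqrt p$ smallest gradient entries can be controlled individually. The best set to flip solves a knapsack problem (Appendix G).

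Appendix D deduces Theorems 2 and 3 from the three propositions.

## 5 Conclusion

The $N/p$ price of overfitted meta-learning holds for all linear inner loops. One step of Adam lowers it by a factor of order $\min\{n,\sqrt p\}$, and the optimal constants are explicit.

The results for Adam are asymptotic. They assume $p\gg mn$ and a fixed validation size, and they exclude the window $n=p^{1/2+o(1)}$. They describe nearest interpolators, and we do not prove that gradient descent on the nonconvex meta loss finds these points. That question, and the behavior of Adam near $p=N$, remain open.

## Appendix A. Related Work

The ideal interpolator and its lower bound for single-task regression are due to Muthukumar et al. (2020). Holzmüller (2021) proved the distribution-free bound $\sigma^2N/(p-N+1)$ for ridgeless regression. Theorem 1 uses the leave-one-out projections familiar from such bounds. It must also handle task diversity and blocks of dependent equations whose covariance the inner loop controls.

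The closest works on meta-learning are Ju et al. (2023) and Bernacchia (2021). The latter improves the coefficient of the noise term with a negative step size. Chen et al. (2022) treat general covariances for MAML and implicit MAML, and Huang et al. (2022) treat SGD in the outer loop. We know of no earlier computation of the price of interpolation for a nonlinear inner optimizer.

Haas et al. (2023) showed that a rough component in the kernel or activation can absorb noise cheaply. Here the predictor stays linear and the roughness comes from the optimizer.

Uniform estimates for the number of flipped signs are familiar from hyperplane tessellations (Plan and Vershynin, 2014). The spin glass view of fields with isotropic increments is due to Fyodorov and Sommers (2007) and Klimovsky (2012). Lemma 2 applies the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017).

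## Appendix B. Some Useful Lemmas

We use the Sudakov–Fernique, Dudley, Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities, and two standard Gaussian facts.

- The supremum of a centered Gaussian process with variances at most $v$ is subgaussian about its mean, with variance proxy $v$.
- For $q\le p$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. Its operator norm has mean at most $\sqrt p+\sqrt q$ and variance at most $1$.

The first lemma is due to Chatterjee (2005).

**Lemma 1.** *Let $U,U'$ be centered Gaussian processes on a finite set $T$. If $\iota\ge0$ and $\mathbb E(U_t-U_{t'})^2\le\mathbb E(U'_t-U'_{t'})^2+\iota$ for all $t,t'$, then $\mathbb E\max U\le\mathbb E\max U'+\sqrt{\iota\log|T|}$.*

*Proof.* Add independent $\mathcal N(0,\iota/2)$ variables to $U'$ and apply Sudakov–Fernique. ∎

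Lévy's Brownian motion is the centered Gaussian process $W$ on $\mathbb R^n$ with $W_0=0$ and $\mathbb E(W_t-W_{t'})^2=|t-t'|$.

**Lemma 2.** *As $n\to\infty$,*
$$\mathbb E\max_{|t|\le R}W_t=(1+o(1))(27/2)^{1/4}\sqrt{Rn},$$
*uniformly in $R>0$. The same holds for the maximum over an $(R/n)$-net of the ball with at most $(3n)^n$ points.*

*Proof.* By scaling, take $R=1$. The ball contains $S^{n-1}$, and lifting it to a hemisphere of $S^n$ does not decrease distances. By Sudakov–Fernique, it suffices to treat the sphere. There $W$ has the increments of a process with covariance $\xi(\langle t,t'\rangle)$, where
$$\xi(x)=(1-\sqrt{1-x})/\sqrt2.$$

We use Theorem 1.3 and Eq. (1.2.3) of Jagannath and Tobasco (2017). Let $\xi_1$ be a power series with $\xi_1(0)=0$, nonnegative coefficients and radius of convergence greater than one. The centered Gaussian process $U$ on $S^{n-1}$ with covariance $\xi_1(\langle t,t'\rangle)$ satisfies
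$$\frac{\mathbb E\max U}{\sqrt n}\to\frac12\min_f\Big\{\xi_1'(0)f(0)+\int_0^1\Big(\xi_1''f+\frac1f\Big)\Big\},$$
where $f$ ranges over continuous, nonnegative, nonincreasing, concave functions. The linear term of $\xi_1$ is their external field, of squared strength $\xi_1'(0)$, by rotation invariance and concentration of the Gaussian norm.

Take $\xi_1(x)=\xi(\lambda x)$ with $2/3<\lambda<1$, and $x_0=2/(3\lambda)$. Then $\xi_1'(x_0)=x_0\xi_1''(x_0)$, so
$$\xi_1'(0)=\int_0^{x_0}\big(\xi_1''(x_0)-\xi_1''(x)\big)\,dx.$$
The integrand is nonnegative and $f(0)\ge f(x)$. Hence the expression in braces is at least
$$\int_0^1\Big(\xi_1''(x\vee x_0)f+\frac1f\Big)\ge2\int_0^1\xi_1''(x\vee x_0)^{1/2}dx.$$
Equality holds for $f=\xi_1''(x\vee x_0)^{-1/2}$, which is admissible because $(1-\lambda x)^{3/4}$ is concave and decreasing. This is the minimizer in Proposition 2 of Chen and Sen (2017). The limit for $U$ is thus $\int_0^\lambda\xi''(x\vee\frac23)^{1/2}dx$. As $\lambda\uparrow1$, it tends to
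$$2^{-1/4}\big(3^{-1/4}+2\cdot3^{-1/4}\big)=(27/2)^{1/4}.$$

The series $\xi-\xi_1$ has nonnegative coefficients. So $W$ has the increments of $U+U'$, where $U'$ is independent of $U$, has variance $v=\sqrt{(1-\lambda)/2}$, and has increment variances at most $|t-t'|$. For $\lambda$ near $1$, Dudley's inequality gives
$$0\le\mathbb E\max W-\mathbb E\max U\le C\sqrt n\int_0^{2\sqrt v}\sqrt{\log(3/x^2)}\,dx.$$
Letting $\lambda\uparrow1$ proves the first claim.

The maximal increment of $W$ within distance $1/n$ of a given point has mean $O(1)$ and variance proxy $1/n$. Restricting to the net therefore loses only $O(\sqrt{\log n})$. ∎

**Lemma 3.** *Fix $k$, $C$ and $\delta>0$. Let $u_1,\dots,u_L\in\mathbb R^p$ satisfy $|u_l|^2\le C$ and $|u_l-u_{l'}|^2\ge\delta$ for $l\ne l'$. For a standard Gaussian $k\times p$ matrix $G$, we have $\mathbb E\min_l|Gu_l|^2\to0$ as $L\to\infty$, uniformly in $p$ and the vectors.*

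*Proof.* Suppose this fails along a sequence of configurations with $L\to\infty$. By Ramsey's theorem and compactness, pass to a subsequence of subconfigurations, with sizes tending to infinity, in which all pairwise inner products tend to some $x$ and all squared norms tend to $x+x'$. Then $x'\ge\delta/2$. Also $x\ge0$, since the Gram matrices are positive semidefinite and arbitrarily large.

For fixed $L_0$, we obtain
$$\mathbb E\min_{l\le L_0}|Gu_l|^2\to\mathbb E\min_{1\le l\le L_0}|\sqrt x\,\zeta_0+\sqrt{x'}\zeta_l|^2,$$
with independent standard Gaussian vectors $\zeta_l$. The right side tends to $0$ as $L_0\to\infty$ by dominated convergence, a contradiction. ∎

## Appendix C. Proof of Theorem 1

Let $Z_i=[X_i,V_i]$ and $C_i=[-V_i^TK(X_i),\,I_k]$, so that $B_i=C_iZ_i^T$. Let $e_i$ stack $e_i^t$ and $e_i^v$. The validation residual of task $i$ is $B_i(w-w_i)-C_ie_i$.

Split $B^T(BB^T)^{-1}=[Y_1,\dots,Y_m]$ into blocks of $k$ columns, and put $Q_i=Y_iB_i$. Then
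$$\hat w_{\rm ideal}-w_0=\sum_i\big(Q_i(w_i-w_0)+Y_iC_ie_i\big).$$
Draw $S$ uniformly at random. The $w_i-w_0$ are then centered and uncorrelated, with covariance $\nu^2I/p$. The error averaged over $S$ is therefore
$$m\Big(\frac{\nu^2}p\,\mathbb E\|Q_1\|_F^2+\sigma^2\,\mathbb E\|Y_1C_1\|_F^2\Big).\tag2$$
It suffices to bound (2) from below. We have $\|Q_1\|_F\le\|Z_1\|\,\|Y_1C_1\|_F$. We may assume $Q_1$ is integrable, since otherwise both expectations in (2) are infinite.

Let $P$ and $P_1$ be the orthogonal projections onto the row spaces of $B$ and $B_1$. Let $R$ project onto $\bigcap_{i\ge2}\ker B_i$. Then $R$ is independent of task 1 and has rank $p-N+k$. Since $B_iY_1=0$ for $i\ge2$, we have $Q_1=RQ_1P_1$.

For $\delta>0$, put $M=(\mathbb ER+\delta I)^{-1/2}$. Then
$$\operatorname{tr}(MQ_1)\le\|P_1MR\|_F\,\|Q_1\|_F,\qquad\mathbb E\big[\|P_1MR\|_F^2\mid Z_1\big]=\operatorname{tr}\big(P_1M(\mathbb ER)M\big)\le k.$$
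By Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}(MQ_1)\le\sqrt{k\,\mathbb E\|Q_1\|_F^2},\qquad\mathbb E\operatorname{tr}(MQ_1)\le\sqrt{k\,\mathbb E\|Z_1\|^2\,\mathbb E\|Y_1C_1\|_F^2}.\tag3$$

The tasks are exchangeable and $\sum_iQ_i=P$. Moreover, $P-(I-R)$ is a projection of rank $k$. The eigenvalues $\lambda_j\in[0,1]$ of $\mathbb ER$ have average $\bar\lambda=(p-N+k)/p$. Hence
$$m\,\mathbb E\operatorname{tr}(MQ_1)=\mathbb E\operatorname{tr}(MP)\ge\sum_j\frac{1-\lambda_j}{\sqrt{\lambda_j+\delta}}+\frac k{\sqrt{1+\delta}}\ge\frac{N-k}{\sqrt{\bar\lambda+\delta}}+\frac k{\sqrt{1+\delta}},$$
where the last step uses the convexity of $x\mapsto(1-x)/\sqrt{x+\delta}$.

Insert this in (3), let $\delta\downarrow0$, and use $\mathbb E\|Z_1\|^2\le(\sqrt p+\sqrt{n+k})^2+1$. Substituting in (2) gives the bound. If the inner loop commutes with permutations, all sets $S$ give the same error. ∎

## Appendix D. Proof of Theorems 2 and 3

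Single-task statements are proved for an arbitrary sequence of tasks obeying Assumption 2, so their $o(1)$ terms are uniform in $i$.

Write $w_*$ for the task's ground truth and $\mathcal T=(X,y)$ for its training data. Relabel the features so that $w_*-\bar w$ vanishes beyond coordinate $s$. Given $r$, the rows $x_j$ with $j>s$ are independent standard Gaussians, and so are the corresponding $g_j$.

Let $q=\mathcal A(\bar w)-w_*=\bar w-w_*+a\psi(g)/\sqrt p$. Then $b=e^v-V^Tq$. Given $\mathcal T$, we have $b\sim\mathcal N(0,\varsigma^2I_k)$, where $\varsigma^2=\sigma^2+|q|^2$ satisfies
$$\Big|\varsigma^2-\tau^2-\frac{a^2}p|\psi(g)|^2\Big|\le(\tau^2+a^2)\sqrt{s/p}.\tag4$$
In particular, $|b|/\varsigma$ has the law of $\chi$. If $\sqrt n\,\epsilon\to0$, then $\eta\to0$ and $\varsigma^2/(\tau^2+a^2)\to1$ in probability.

**Lower bound for one task.** By passing to subsequences, assume that $|a|/\sqrt{\tau^2+a^2}\to A\in[0,1]$ and that $\sqrt n\,\epsilon$ converges in $[0,\infty]$. If $D\le\rho\tau^2\Lambda$, then
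$$|b|\le|a|M_\rho+o(1).\tag5$$

Suppose first that $\sqrt n\,\epsilon\to0$. Dividing (5) by $\varsigma$ and using Proposition 2 gives
$$\limsup\Pr\{D\le\rho\tau^2\Lambda\}\le\Pr\{c_*\chi^d\le A^d\rho\}.\tag6$$

Otherwise $1/\eta=O_P(1)$. The map $\phi$ is Lipschitz with constant $\|X\|/(\eta\sqrt p\,|r|)=O_P(1/(\eta\sqrt n))$. Comparing each coordinate of $V^T\phi$ with a linear Gaussian process gives $M_\rho=O_P(\sqrt\Lambda/\eta)$.

With probability tending to one, at least $p/4$ indices $j>s$ have $|g_j|\ge1$, so $\varsigma\ge|a|/(2+2\eta)$. The triangle inequality also gives $\varsigma\ge\tau-O_P(|a|/\eta)$. Together these show that $1+|a|/\eta=O_P(\varsigma)$. The right side of (5) is then $o_P(\varsigma)$, so (6) holds with left side zero.

Integrating the complementary probabilities over $\rho$ and using Fatou's lemma gives
$$\liminf\frac{\mathbb E\min\{D,1\}}{\tau^2\Lambda}\ge c_*A^{-d}\,\mathbb E\chi^d.\tag7$$

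**From one task to $m$ tasks.** The matrix $Z$ has $m(n+k)=o(p)$ columns. For fixed $\delta>0$, the eigenvalues of $Z^TZ$ lie in $[(1-\delta)p,(1+\delta)p]$ outside an event of probability $e^{-\Omega(p)}$. Proposition 1 and (7) now give the lower bound of Theorem 2. Since $A\le1$, they also give Theorem 3.

The upper bound of Theorem 2 follows from Propositions 1 and 3. On the exceptional event, use
$$\operatorname{dist}(\bar w,\mathcal I)^2\le\operatorname{tr}\big((Z^TZ)^{-1}\big)\sum_i|b_i|^2.$$
The diagonal entries of $(Z^TZ)^{-1}$ are inverse chi-square variables with $p-m(n+k)+1$ degrees of freedom. By Hölder's inequality, this event contributes $e^{-\Omega(p)}$. ∎

## Appendix E. Preparation for Propositions 2 and 3

**A mixture of signs.** Put $\operatorname{sgn}(0)=1$, and let $\mu$ be the probability measure with density $\psi'/2$. Then $\psi(x)=\int\operatorname{sgn}(x-c)\,\mu(dc)$. Hence
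$$\phi=\int\phi^c\,\mu(dc),\qquad\phi^c(z)_j=\frac{\operatorname{sgn}(g_j-h_j(z)-c)-\operatorname{sgn}(g_j-c)}{\sqrt p}.\tag8$$
Since $k$ is fixed, a finite net argument reduces Proposition 2 to bounding $\sup_z\langle\theta,V^T\phi(z)\rangle$ for each fixed unit vector $\theta$.

**Decoupling $V$ from $b$.** The rest of this appendix concerns Proposition 3. There $a$ is fixed, so $\tau/2\le\varsigma\le\tau+a$ for large $p$.

Given $\mathcal T$, draw a fresh $\tilde b\sim\mathcal N(0,\varsigma^2I_k)$, and set
$$\tilde V=V+q(b-\tilde b)^T/\varsigma^2.$$
Given $\mathcal T$, each column of $V$ has covariance $-q$ with the corresponding entry of $b$. Computing covariances shows that $\tilde V$ is a standard Gaussian matrix independent of $(\mathcal T,b)$.

We say that an event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. Since $D\le|b|^2$ has bounded moments and $\Lambda\ge1/n$, such failures contribute $o(\Lambda)$ to $\mathbb ED$.

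W.o.p., $|b|,|\tilde b|\le\log n$ and $|r|^2=(1+o(1))n\tau^2$. Then $\eta\le C/p$, and for all $z$,
$$|V^T\phi(z)-\tilde V^T\phi(z)|=\frac{|b-\tilde b|\,|\langle q,\phi(z)\rangle|}{\varsigma^2}\le\frac{C\log n}{\sqrt p}\big(1+\|\phi(z)\|_1\big).\tag9$$

## Appendix F. Proof of Propositions 2 and 3 in Regime A

Substitute $z=|r|t/n$, and regard $\phi$ and $\phi^c$ as functions of $t$. With $\hat r=r/|r|$, we have $g_j-h_j=\langle x_j,\hat r-t/n\rangle$. Put $\ell(t)=\log|\hat r-t/n|$ and $\iota=p^{-\gamma/2}/n$.

**Lemma 4.** *W.o.p., the following hold for all $c\in\mathbb R$ and $|t|,|t'|\le\log^3n$.*

1. $|\phi^c(t)-\phi^c(t')|^2\le\frac{4+o(1)}{\pi n}|t-t'|+4|\ell(t)-\ell(t')|+\iota$.
2. *If $t,t'\perp r$, then* $|\phi^0(t)-\phi^0(t')|^2\ge\frac{4-o(1)}{\pi n}|t-t'|-\iota$.
3. *If $\eta\le C/p$, then* $\|\phi(t)-\phi^0(t)\|_1\le C'n\log p/\sqrt p$, *and hence* $|\phi(t)-\phi^0(t)|^2=o(1/n)$.

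*Proof.* Condition on $r$. Symmetric differences $E$ of two affine half-spaces in $\mathbb R^n$ form a class of VC dimension $O(n)$. Let $\mathsf P$ be the standard Gaussian measure, and let $\Delta=n\log p/p\le p^{-2\gamma}\log p/n$.

The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability at least $1-p^{-n}$ and for all such $E$,
$$\Big|\frac1p\#\{j:x_j\in E\}-\mathsf P(E)\Big|\le C\big(\sqrt{\mathsf P(E)\Delta}+\Delta\big).\tag{10}$$
The $s$ exceptional rows are absorbed in $\Delta$.

The squared distance in part 1 equals $\frac4p\#\{j:x_j\in E\}$, where $E$ is the symmetric difference of two half-spaces. Their unit normals make an angle $\vartheta\le(1+o(1))|t-t'|/n$, with asymptotic equality if $t,t'\perp r$. Their thresholds are $ce^{-\ell(t)}$ and $ce^{-\ell(t')}$.

Equalizing the thresholds changes the measure by at most $|\ell(t)-\ell(t')|$. For equal thresholds, consider any circle about the origin in the plane of the normals. It meets the half-spaces in two arcs that differ by a rotation through $\vartheta$. So the measure is at most $\vartheta/\pi$, with equality if $c=0$. The error in (10) is $o(\iota)$ for these sets, which proves parts 1 and 2.

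For part 3, apply (10) to the slabs on which $\langle x,\hat r-t/n\rangle$ lies between $0$ and $c$, both at $t$ and at $0$. Their measure is at most $\min\{|c|,1\}$, and $\int\min\{|c|,1\}\,\mu(dc)=\eta\log(1+1/\eta)$. By (8),
$$\|\phi-\phi^0\|_1\le C\sqrt p\,\big(\eta\log(1+1/\eta)+\Delta\big)\le C'\sqrt p\,\Delta.$$
The last claim follows because the entries of $\phi-\phi^0$ are at most $4/\sqrt p$ in magnitude. ∎

**Proof of Proposition 2.** Fix $R>\sqrt\rho$. With probability tending to one, $|z|^2\le\rho\tau^2/n$ implies $|t|\le R$. Condition on training data for which Lemma 4 holds.

For each $c$, the map $\phi^c$ takes at most $(p+1)^{n+1}$ values. Choose one $t$ in the ball for each value attained there. On this finite set, apply Lemma 1 with the comparison process
$$\sqrt{\frac{4+o(1)}{\pi n}}\,W_t+2W'_{\ell(t)},$$
where $W'$ is an independent two-sided Brownian motion on $\mathbb R$. Since $|\ell(t)|=O(1/n)$ and $\iota\,n\log p\to0$, Lemma 2 gives, uniformly in $c$,
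$$\mathbb E_V\sup_{|t|\le R}\langle\theta,V^T\phi^c(t)\rangle\le\Big(\frac{27}2\Big)^{1/4}\sqrt{\frac{4R}\pi}+o(1)=\Big(\frac{216R^2}{\pi^2}\Big)^{1/4}+o(1).$$
By (8), the same bound holds for $\phi$. That supremum has variance at most $\sup_t|\phi(t)|^2=O(1/n)$. Letting $R\downarrow\sqrt\rho$ finishes the proof. ∎

**Proof of Proposition 3.** Fix $\delta\in(0,1)$ and an integer $L$. Condition on $(\mathcal T,b)$, and write $b/a=\beta\theta$ with $\beta\ge0$ and $|\theta|=1$. Put
$$R=\sqrt{c_*}\,(1+\delta)^2(\beta+\delta)^2,$$
so that $\sqrt{c_*}\delta^2\le R\le C\log^2n$ w.o.p. Choose orthonormal $f_1,\dots,f_L\perp r$, and define the parallel slices
$$T_l=\{\delta Rf_l+t:\ |t|\le R,\ t\perp r,f_1,\dots,f_L\}.$$

*Step 1: matching the component along $\theta$.* Let $\omega=\tilde V\theta$. Apply Lemmas 1, 2 and 4(2) on a net of $T_l$ of the kind given in Lemma 2. For large $p$,
$$\mathbb E_\omega\max\langle\omega,\phi^0(t)\rangle\ge(1-o(1))(R^2/c_*)^{1/4}-o(1)\ge\beta+\delta.$$
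The variances are at most $CR/n$. So w.o.p. the maximum exceeds $\beta+\delta/2$, and by symmetry the minimum is below $-\beta-\delta/2$.

W.o.p. $\|\omega\|_\infty\le\log p$. By Lemma 4(3), replacing $\phi^0$ with $\phi$ then changes these values by $o(1)$. Since $\phi$ is continuous, the segment joining the two extremal points contains a first point $t_l\in T_l$ with
$$\langle\omega,\phi(t_l)\rangle=\beta.$$

*Step 2: the other components.* Let $G=(I-\theta\theta^T)\tilde V^T$. It is a standard Gaussian map into $\theta^\perp$, independent of $\omega$ and hence of the $t_l$. We have
$$\tilde V^T\phi(t_l)=b/a+G\phi(t_l).$$
Distinct slices are at distance $\sqrt2\,\delta R$. For large $p$, Lemma 4 gives
$$|\phi(t_l)|^2\le CR/n,\qquad|\phi(t_l)-\phi(t_{l'})|^2\ge\delta R/n\quad(l\ne l').$$
By Lemma 3, $\mathbb E_G\min_l|G\phi(t_l)|^2\le o_L(1)R/n$, where $o_L(1)\to0$ as $L\to\infty$ for fixed $\delta$.

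*Step 3: the cost.* We have $\|\phi^0\|_1=\sqrt p\,|\phi^0|^2/2$, so $\|\phi(t_l)\|_1\le CR\sqrt p/n+o(1)$. The error in (9) is therefore $o(n^{-1/2})$. Evaluating the objective of $D$ at the best $t_l$ gives
$$n\,\mathbb ED\le(1+o(1))(1+\delta^2)\tau^2\,\mathbb ER^2+o_L(1)\,\mathbb ER+o(1).$$
By (4) and bounded convergence, $\mathbb E\beta^4=(1+o(1))(1+\tau^2/a^2)^2\,\mathbb E\chi^4$. Let $p\to\infty$, then $L\to\infty$, then $\delta\to0$. ∎

## Appendix G. Proof of Propositions 2 and 3 in Regime B

Put $\ell=p^{-1/2+\gamma/2}$ and $S_c=\{j>s:|g_j-c|\le\ell\}$. Note that $\gamma<1/2$, since $n=o(p)$. The following hold w.o.p.

- Every set of at most $2p\ell$ rows of $X$ has all singular values $(1+o(1))\sqrt n$. This follows from a union bound, since $p\ell\log p=o(n)$.
- $|S_c|\le2p\ell$ for all $c$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality, since $p\ell^2=p^\gamma$.
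- The rows of $V$ and $\tilde V$ have norm at most $\log p$, and $|r|^2=(1+o(1))n\tau^2$.

Consequently, for every index set $J$ with $|J|\le2p\ell$,
$$\sum_{j\in J}h_j(z)^2\le(1+o(1))|z|^2/\tau^2.\tag{11}$$
Conversely, any prescribed values $(h_j)_{j\in J}$ are attained by some $z$. The shortest such $z$ is linear in these values and has $|z|^2=(1+o(1))\tau^2\sum_Jh_j^2$.

Applying (11) to sets of size $\lceil p^{1/2-\gamma/2}\rceil$ shows that, for large $p$,
$$|z|^2\le p^{-1/2}\log^4p\quad\Longrightarrow\quad\#\{j:|h_j(z)|>\ell/2\}\le p^{1/2-\gamma/2}.\tag{12}$$
We also use $\kappa=\sqrt{2/\pi}\;\mathbb E\,\omega_+^{3/2}$ for a standard normal $\omega$.

**Proof of Proposition 2.** Let $v_j$ be the rows of $V$, and put $\omega_j=-\operatorname{sgn}(g_j-c)\langle v_j,\theta\rangle$. These are independent standard normals, independent of $\mathcal T$. We have
$$\langle\theta,V^T\phi^c(z)\rangle=\frac2{\sqrt p}\sum_{j\text{ flipped}}\omega_j,$$
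and a flip at $j$ requires $|h_j(z)|\ge|g_j-c|$. By (12), flips outside $S_c$ contribute $o(1)$.

For fixed $\lambda>0$, every flipped index satisfies
$$\omega_j\le\big(\omega_j-p(g_j-c)^2/\lambda\big)_++ph_j^2/\lambda.$$
By (11), uniformly in $c$ and $|z|^2\le\rho\tau^2/\sqrt p$,
$$\langle\theta,V^T\phi^c(z)\rangle\le Y_c+\frac{2\rho}\lambda+o(1),\qquad Y_c=\frac2{\sqrt p}\sum_{j>s}\Big(\omega_j-\frac{p(g_j-c)^2}\lambda\Big)_+.$$

The density of $g_j$ is at most $(2\pi)^{-1/2}$, and $\int(\omega-px^2/\lambda)_+dx=\frac43\sqrt{\lambda/p}\;\omega_+^{3/2}$. Given $r$, the variable $Y_c$ thus has mean at most $\frac43\kappa\sqrt\lambda$ and variance $O(p^{-1/2})$. Since $\mu$ depends only on $r$, the same bounds hold for $\int Y_c\,\mu(dc)$.

By (8), the supremum is at most $\frac43\kappa\sqrt\lambda+2\rho/\lambda+o_P(1)$. The choice $\lambda=(3\rho/\kappa)^{2/3}$ gives $(24\kappa^2\rho)^{1/3}+o_P(1)$. ∎

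**Proof of Proposition 3.** Now let $v_j$ be the rows of $\tilde V$. Define $\beta\ge0$ and a unit vector $\theta$ by
$$\beta\theta=\sqrt{1+\tau^2/a^2}\;b/\varsigma.$$
This vector is independent of $(\mathcal T,\tilde V)$. W.o.p. $\beta\le C\log p$ and
$$1-|\psi(g)|^2/p\le(s+|S_0|)/p+2\eta/\ell=O(\ell).$$
Thus (4) gives $b/a=\beta\theta+o(1)$.

*Step 1: choosing the signs to flip.* Fix $\delta\in(0,1)$. Let $J_0$ be the last $\lfloor\delta p\rfloor$ indices, and $J_1$ the remaining indices above $s$. Put $\omega_j=-\operatorname{sgn}(g_j)\langle v_j,\theta\rangle$ and $\sqrt\lambda=\beta/(2\kappa(1-\delta))$. Define
$$F=\{j\in J_1:pg_j^2\le\lambda\omega_j\},\qquad\Pi=\{j\in J_0:pg_j^2\le1\}.$$
We flip the signs in $F$ and use $\Pi$ for a final correction. W.o.p. both sets lie in $S_0$.

Given $r$ and $\beta\theta$, the pairs $(g_j,v_j)$ with $j>s$ are independent standard Gaussians. For small $x$,
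$$\Pr\{|g_j|\le x\}=\sqrt{2/\pi}\,x+O(x^3),\qquad\mathbb E[g_j^2;\,|g_j|\le x]=\sqrt{2/\pi}\,x^3/3+O(x^5).$$
These formulas give the means of the sums below. After truncation at $|v_j|\le\log p$, each sum has terms of size $p^{-1/2}$ and total variance $p^{-1/2}$, up to logarithmic factors. Bernstein's inequality gives, w.o.p.,
$$-\frac2{\sqrt p}\sum_F\operatorname{sgn}(g_j)v_j=\beta\theta+o(1),\qquad\sqrt p\sum_Fg_j^2=\frac{c_*\beta^3}{(1-\delta)^2}+o(1),$$
$$\frac1{\sqrt p}\sum_\Pi\psi(g_j)v_j=o(1),\qquad\frac1{\sqrt p}\sum_\Pi\frac{v_jv_j^T}{2|v_j|}=c_0I_k+o(1),$$
where $c_0=\delta\,\mathbb E\chi/(k\sqrt{2\pi})>0$. Likewise, w.o.p. $|F|\le\sqrt p\log^2p$, $|\Pi|\le\delta\sqrt p$, and at most $p^{1/4}$ indices $j>s$ have $|g_j|\le p^{-3/4}$.

*Step 2: a continuous family of candidates.* For $t$ in the unit ball of $\mathbb R^k$, let $z(t)$ be the shortest vector with
$$g_j-h_j(z(t))=\begin{cases}-\operatorname{sgn}(g_j)\,p^{-3/4},&j\in F,\\ \psi^{-1}\big(\langle v_j,t\rangle/(2|v_j|)\big),&j\in\Pi,\\ g_j,&j\in S_0\setminus(F\cup\Pi).\end{cases}$$
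It is continuous in $t$. The values prescribed on $\Pi$ have magnitude at most $\eta\le C/p$. Hence
$$|z(t)|^2\le(1+o(1))\frac{\tau^2}{\sqrt p}\Big(\frac{c_*\beta^3}{(1-\delta)^2}+2\delta\Big),\tag{13}$$
and (12) applies.

We evaluate $\tilde V^T\phi(z(t))$, with errors uniform in $t$.

- The set $F$ contributes $\beta\theta+o(1)$. Indeed, $|\psi(x)-\operatorname{sgn}(x)|\le Cp^{-1/4}$ for $|x|\ge p^{-3/4}$, and at most $p^{1/4}$ of the $g_j$ are smaller.
- The set $\Pi$ contributes $c_0t+o(1)$, and the rest of $S_0$ contributes zero.
- Outside $S_0$, all but $s+p^{1/2-\gamma/2}$ indices have $|g_j|>\ell$ and $|h_j|\le\ell/2$. At these indices $\psi$ changes by at most $2\eta/\ell$. So this part of $\phi$ has $\ell_1$-norm $O(p^{-\gamma/2})$ and contributes $o(1)$.

Also $\|\phi(z(t))\|_1=O(\sqrt p\,\ell)$, so the error in (9) is $o(1)$.

*Step 3: exact interpolation.* We have shown that
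$$V^T\phi(z(t))=b/a+c_0t+\operatorname{err}(t),$$
where $\operatorname{err}$ is continuous and uniformly $o(1)$. By Brouwer's theorem, the map $t\mapsto-\operatorname{err}(t)/c_0$ has a fixed point in the unit ball. At that point $aV^T\phi(z(t))=b$, so $D$ is at most the right side of (13).

Finally, $\mathbb E\beta^3=(1+\tau^2/a^2)^{3/2}\,\mathbb E\chi^3$. Take expectations, and let $p\to\infty$ and then $\delta\to0$. ∎

## Appendix H. Proof of Corollary 1

Theorem 2 gives $|\hat w_{\ell_2}|^2=o_P(m/p)$. It remains to show that $\langle\hat w_{\ell_2},w_0\rangle=o_P(m/p)$ when $w_0\ne0$.

Let $f_i$ be the unit vector along $X_i^Tw_0$. Define $D_i'\in[0,D_i]$ like $D_i$, with $|z|^2$ replaced by $|z|^2-\frac12\langle z,f_i\rangle^2$.

The ellipsoid $\{|t|^2-\frac12\langle t,f_i\rangle^2\le R^2\}$ lies in the product of the ball of radius $R$ in $f_i^\perp$ and a segment of length $4R$. By Sudakov–Fernique and the triangle inequality, the expected maximum of $W$ on this product exceeds that on the ball by $O(1)$.

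Since $f_i$ depends only on the training data, the proof of Proposition 2 in Appendix F applies to the ellipsoid. So (7) holds for $D_i'$. With Proposition 3, this gives $\mathbb E(D_i-D_i')=o(1/n)$.

Let $\zeta=Z^T\hat w_{\ell_2}$ and $z_i=X_i^T\hat w_{\ell_2}$. Proposition 1 gives $|\zeta|^2\le(1+o_P(1))\sum_iD_i=O_P(m/n)$. Therefore
$$\frac12\sum_i\langle z_i,f_i\rangle^2\le|\zeta|^2-\sum_iD_i'=o_P(m/n).$$
Since $\sum_i|X_i^Tw_0|^2=O_P(mn)$ and $\sum_i|V_i^Tw_0|^2=O_P(m)$, Cauchy–Schwarz gives $\zeta^TZ^Tw_0=o_P(m)$.

Membership in $\mathcal I$ depends only on $Z^Tw$, so $\hat w_{\ell_2}$ lies in the column space of $Z$. Also $p(Z^TZ)^{-1}=I+o_P(1)$ in operator norm. Thus
$$p\,\langle\hat w_{\ell_2},w_0\rangle=p\,\zeta^T(Z^TZ)^{-1}Z^Tw_0=\zeta^TZ^Tw_0+o_P(1)\,|\zeta|\,|Z^Tw_0|=o_P(m).\qquad∎$$
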